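# When Does Combining Beat Selection? Instability as Removable Risk in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is widely believed that an unstable model selection procedure can be improved by combining models. In this work, we prove a quantitative form of this belief that applies to every estimation procedure. The setting is linear regression with independent Gaussian observations, known predictor covariance and error variance, and a bounded signal-to-noise ratio. Instability is measured by renewing a fraction ε of the randomness in the sample. We show that for any procedure there is a Bayesian model average, based on the same observations, whose risk at every regression function is smaller by essentially the full instability there. The remainder tends to zero with ε, uniformly in the sample size, the number of predictors and the candidate models. The result rests on a second theorem: in this setting posterior means are stable, uniformly over all priors. This holds even at a phase transition, where slightly more noise or slightly fewer observations can ruin the estimator. The improving prior is shown to exist but is not constructed, and no rate is given for the remainder.

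KEY WORDS: Admissibility; Bayesian model averaging; Instability index; Model combining; Model selection; Noise stability; Phase transition.

## 1 Introduction

When many regression models are plausible, a small change in the data can lead to a different selected model and a very different fit. Breiman (1996a, 1996b) argued that such instability costs accuracy and that averaging recovers the loss. Yuan and Yang (2005) asked whether a proper measure of selection uncertainty is clearly related to the advantage of combining over selection. They proposed a perturbation index, PIE, and supported the relationship by simulations and data examples.

Later theory covers parts of this question. Bühlmann and Yu (2002) analyzed bagging for specific hard decisions. Peng and Yang (2022) and Cui and Yang (2026) compared the oracle risks of selection and averaging. The closest result we know is due to Chen, Klusowski and Tan (2023). They showed that stacking dominates AIC-type selection among nested models whose dimensions differ by at least three, with a gain involving the search degrees of freedom. In another direction, Soloff, Barber and Willett (2024) and Barber and Samworth (2026) showed that ensembling stabilizes arbitrary bounded algorithms, and Chakraborty, Luo and Barber (2026) studied the minimax cost of stability. None of these results bounds the gain available to an arbitrary procedure in terms of its instability.

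Two issues have to be resolved for such a bound.

1. Can the gain be obtained from the same data? The usual bagging argument removes variance, but it starts from the risk on a smaller or noisier sample. In high dimensions that risk can be larger by a constant, however small the change in the sample.

2. Can an optimal estimator itself be unstable? A Bayes estimator cannot be uniformly improved. A general relationship between instability and gain therefore requires every Bayes estimator to be stable.

Both issues arise at phase transitions, where the Bayes risk jumps. Results for general priors usually avoid these points by averaging over a perturbation of the model (see, e.g., Barbier and Panchenko (2022)). Yu and Zadik (2026) used such jumps to rule out algorithms that are stable under added noise. A comparison at every regression function involves every prior, including those placed exactly at a transition, so we cannot avoid them.

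The objective of this paper is to settle both issues for Gaussian linear regression with a bounded signal-to-noise ratio. No structure is imposed on the candidate models, the prior or the procedure.

The paper is organized as follows. Section 2 gives the setup and Section 3 defines the instability measure. Section 4 states the theorems, and Section 5 examines their scope through examples. Conclusions are in Section 6 and proofs are in Section 7.

## 2 Problem setup

The data $D$ consist of $n$ independent observations $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\sigma Z_i,\qquad X_i\in\mathbb R^d .$$

**Condition 1:** $X_i$ is centered Gaussian with a known nonsingular covariance, $Z_i$ is standard normal and independent of $X_i$, and $\sigma>0$ is known.

**Condition 2:** $f$ belongs to a closed set $\mathcal F$ of linear functions $x\mapsto x\cdot\beta$ with $\|f\|\le B\sigma$, where $\|\cdot\|$ is the $L_2(P_X)$ norm.

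There is no restriction on $d$. Typically $\mathcal F$ is the union of the candidate subset models, intersected with the ball of radius $B\sigma$.

A procedure $\hat f$ is any measurable map from the data to $L_2(P_X)$. Examples are AIC, BIC, stepwise regression and regression trees. Its risk is $R(f,\hat f)=E\|\hat f-f\|^2$.

For a prior $\pi$ on $\mathcal F$, let $\hat f_\pi$ be the posterior mean. When $\mathcal F$ is a union of models, $\hat f_\pi$ is a Bayesian model average (BMA): it weights the within-model posterior means by the posterior model probabilities.

## 3 Measuring instability

We perturb the sample without changing its distribution. Let $0<\varepsilon<1$, and form $D^\varepsilon$ in two steps.

- *Step 1.* Independently for each $i$, with probability $\varepsilon$, replace $(X_i,Z_i)$ by a fresh copy.
- *Step 2.* Change each error $Z_i$ to $(1-\varepsilon)Z_i+\sqrt{1-(1-\varepsilon)^2}\,Z_i'$, with fresh standard normal $Z_i'$, and recompute the responses.

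**Definition 1:** The instability of $\hat f$ at $f$ is
$$I_\varepsilon(f,\hat f)=\tfrac12E\|\hat f(D)-\hat f(D^\varepsilon)\|^2 .$$

Define $I_\varepsilon(g)$ in the same way for any square integrable, Hilbert space valued function $g$ of the sample. Write $I^{\rm r}_\varepsilon$ and $I^{\rm e}_\varepsilon$ for the versions that use only Step 1 and only Step 2.

Let $g_{jl}$ be the part of $g$ that has order $j$ in the Hoeffding decomposition and Hermite degree $l$ in $Z=(Z_1,\dots,Z_n)$. Then
$$I_\varepsilon(g)=\sum_{j,l}\{1-(1-\varepsilon)^{j+l}\}E\|g_{jl}\|^2 ,$$
and the two partial versions have exponents $j$ and $l$. Each of the three is thus nondecreasing in $\varepsilon$, is the square of a seminorm, and is at most $E\|g\|^2$. Moreover,
$$\max(I^{\rm r}_\varepsilon,I^{\rm e}_\varepsilon)\le I_\varepsilon\le I^{\rm r}_\varepsilon+I^{\rm e}_\varepsilon\le\varepsilon\Big\{\sum_iE\,\mathrm{Var}_i(g)+E\|\nabla_Zg\|^2\Big\},\tag{1}$$
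where $\mathrm{Var}_i$ is the variance over observation $i$, and the last bound is for $g$ smooth in $Z$. This is the usual notion of noise sensitivity (Benjamini, Kalai and Schramm (1999), Chatterjee (2014)).

## 4 Combining removes the instability

### 4.1 A risk bound

Define the largest instability of a Bayes estimator by
$$\omega_B(\varepsilon)=\sup\ \sigma^{-2}\int I_\varepsilon(f,\hat f_\pi)\,\pi(df).$$
The supremum is over all $n$, all $d$, and all priors on linear functions with $\|f\|\le B\sigma$.

**Theorem 1:** Under Condition 1, for every $B<\infty$, we have $\omega_B(\varepsilon)\to0$ as $\varepsilon\to0$.

**Theorem 2:** Assume Conditions 1 and 2. For every procedure $\hat f$ and all $\varepsilon,a\in(0,1)$, there is a prior $\pi$ on $\mathcal F$ such that
$$R(f,\hat f_\pi)\le R(f,\hat f)-(1-a)\,I_\varepsilon(f,\hat f)+\frac{\sigma^2\omega_B(\varepsilon)}{a}\tag{2}$$
simultaneously for all $f\in\mathcal F$ at which $R(f,\hat f)$ is finite.

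Both risks in (2) are for the same sample size and noise level. For small $\varepsilon$ we may take $a=\omega_B(\varepsilon)^{1/2}$. The coefficient of the instability then tends to one and the remainder tends to zero, uniformly in $n$, $d$, $\mathcal F$ and $\hat f$.

Taking $a=1/2$ gives a threshold rule. The BMA estimator is strictly better than $\hat f$ wherever the instability exceeds $4\sigma^2\omega_B(\varepsilon)$, and it is nowhere worse by more than $2\sigma^2\omega_B(\varepsilon)$. Since the remainder is additive, the bound is of interest mainly when $d$ is comparable to or larger than $n$.

### 4.2 Why posterior means are stable

The proof of Theorem 1 has three main steps.

First, the posterior variance is stable. At a transition it is genuinely random, but a small perturbation rarely changes it by much.

Second, we add a weak direct observation of $\beta$, with a strength at which there is no transition. The covariance between two perturbed estimates then solves a Burgers equation in the limit. Its solution gives a stability bound that does not depend on the distance to a transition.

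Third, we trade a small part of the actual data for such a direct observation. The exchange rate is set by the realized posterior variance. Concavity of mutual information shows that this trade leaves the posterior mean almost unchanged, even at a transition.

Several ingredients have earlier sources. Lemma 2 is a conditional central limit theorem in the style of Diaconis and Freedman (1984) and Reeves and Pfister (2019). Lemma 3 is related to the rounding argument of Aizenman and Wehr (1990). For convex estimators, fixed point equations like (6) appear in Loureiro et al. (2022). Lemma 5 uses the Yosida approximation (Brezis (1973)). The third step is in the spirit of the convex selection principle of Chen, Mourrat and Xia (2022). Theorem 2 follows from Theorem 1 by the least favorable prior argument of Wald (1950).

## 5 Examples

In the first two examples, $\sigma=1$, the predictors are independent standard normal, and $n^{-1}\log d\to c>0$.

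**Case 5.1 (the coefficient one is best possible).** Let $f=0$, and let $\hat f$ be the least squares fit on the best single predictor. The largest absolute sample correlation tends to $r=(1-e^{-2c})^{1/2}$, and $R(0,\hat f)\to r^2$. In $D^\varepsilon$ the old winner has absolute correlation tending to $(1-\varepsilon)^2r$, so another predictor wins. The two fits are then orthogonal, and $I_\varepsilon(0,\hat f)\to r^2$ for every fixed $\varepsilon$. Since risks are nonnegative, (2) cannot hold with a coefficient above one and a vanishing remainder.

**Case 5.2 (adding noise is not the right perturbation).** Let $\mathcal F=\{Bx_1,\dots,Bx_d\}$ and select from $\mathcal F$ by least squares. Given $\rho>0$, take
$$\tfrac12\log\{1+B^2/(1+\rho^2)\}<c<\tfrac12\log(1+B^2).$$
By the Gaussian coding theorem and its strong converse (Shannon (1959)), the selection is correct with probability tending to one. After adding $N(0,\rho^2)$ noise to the responses, as in PIE, it is correct with probability tending to zero. The fit moves by $\sqrt2B$ although its risk tends to zero. Thus Theorem 2 fails for additive perturbations.

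**Case 5.3 (Theorem 1 is not a general property of Bayes rules).** Let $X$ be uniform on $\{0,1\}^n$ and $Y=(-1)^{s\cdot X}$, with no noise and a uniform prior on $s\in\{0,1\}^n$. The posterior mean is exact on the span modulo 2 of the design, and zero elsewhere. Under Step 1, the retained rows are linearly independent with probability tending to one. Given these rows, the two designs span independently, each with probability tending to $q=\prod_{k\ge1}(1-2^{-k})$. If exactly one spans, the fits differ by at least $1/2$ in squared norm. The limiting instability is therefore at least $q(1-q)/2>0.1$ for every fixed $\varepsilon$.

## 6 Conclusion

Under Conditions 1 and 2, we have obtained the following.

- The instability of any procedure, beyond an allowance that vanishes with the perturbation size, is risk that a single BMA estimator removes at all regression functions.
- Posterior means are stable uniformly over priors and dimensions, with no exception at phase transitions.
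- The form of the perturbation matters. Added noise can indicate large instability when there is nothing to gain.

The measure $I_\varepsilon$ is a population quantity, and observing its replacement part requires about $\varepsilon n$ spare observations. We have not determined the order of $\omega_B$, given an algorithm for the prior, or treated fixed or non-Gaussian designs.

## 7 Appendix

### 7.1 Notation and preliminary lemmas

By a linear change of variables, assume $\sigma=1$ and identity covariance, so that $|\beta|\le B$. Constants $C$ depend only on $B$. Expectations, including those in $I_\varepsilon$, now include $\beta\sim\pi$.

For $1/2\le\lambda\le1$ and $\gamma\ge0$, let $D(\lambda,\gamma)$ consist of the design matrix $X$ and
$$Y=\sqrt\lambda X\beta+Z,\qquad G=\sqrt{\gamma n}\,\beta+W,$$
where $W$ is an independent standard normal vector. The actual data correspond to $D(1,0)$.

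Write $\langle\cdot\rangle$ for the average over independent posterior draws $b,b'$. Put
$$\delta=\langle b\rangle,\quad m=\beta-\delta,\quad \Sigma=\mathrm{Cov}(\beta\mid D),\quad V=\operatorname{tr}\Sigma,$$
$$\hat Z=E(Z\mid D),\qquad K=\mathrm{Cov}(Z\mid D)=\lambda X\Sigma X^T.$$
Note that $Z-\hat Z=-\sqrt\lambda Xm$. A superscript "$-$" means that the last observation $(x,y)$, with error $z$, is omitted. Put $\zeta=y-\sqrt\lambda\,x\cdot\delta^-=z+\sqrt\lambda\,x\cdot m^-$.

We use the following result of Guo, Shamai and Verdú (2005), in the matrix form of Reeves, Pfister and Dytso (2018).

**Fact:** Let $\theta$ be a bounded random vector, observed through $A\theta$ plus standard normal noise. The mutual information depends on $A$ only through $\Lambda=A^TA$. It is concave on the positive semidefinite cone, and its gradient in $\Lambda$ is half the expected posterior covariance of $\theta$.

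**Lemma 1:** Uniformly in $d,\pi,\lambda,\gamma$, as $n\to\infty$,
$$E\operatorname{tr}K^2\le Cn^{3/2},\qquad E|\delta-\delta^-|^2\to0,\qquad E\operatorname{tr}\Sigma^2\to0 .$$
If $J$ is any random variable with at most $N$ values and $\delta^J=E(\beta\mid D,J)$, then
$$E|\delta^J-\delta|^2+n^{-1}E|X(\delta^J-\delta)|^2\le N\,o(1).\tag{3}$$

*Proof.* The Jacobian of $Z-\hat Z$ with respect to $Z$ is $K$. Gaussian integration by parts gives
$$E\{(|Z|^2-n)|Z-\hat Z|^2\}=2EZ^TK(Z-\hat Z)=2E\operatorname{tr}K^2 .$$
Since $E|Z-\hat Z|^4\le Cn^2$, the first claim follows by Cauchy–Schwarz.

With $\xi=b-\delta$ and $\xi'=b'-\delta$,
$$\|\Sigma X^T\|_F^2=\langle(\xi\cdot\xi')(X\xi\cdot X\xi')\rangle\le2\|\Sigma\|_F\|K\|_F .$$
By symmetry in the observations, $E|\Sigma x|^2\le Cn^{-1/4}$. As $\partial_z\delta=\sqrt\lambda\Sigma x$, the Poincaré inequality shows that resampling $z$ changes $\delta$ by $o(1)$ in $L_2$.

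The same is true if $y$ is replaced by an independent standard normal variable. Indeed, on $\{|x\cdot\beta|\le L\}$ the likelihood ratio between the two replacements has second moment at most $e^{L^2}$. Also $P(|x\cdot\beta|>L)\le B^2/L^2$, and $\delta$ is bounded. The estimator so obtained does not use $y$, so its Bayes risk is at least that of $\delta^-$. Hence $E|\delta-\delta^-|^2=E|m^-|^2-E|m|^2\to0$.

The vector $\Sigma^-x\zeta$ is a function of $D$ and is bounded in $L_2$. Therefore
$$\sqrt\lambda\,E\operatorname{tr}(\Sigma^-)^2=E(m^-\cdot\Sigma^-x\zeta)=E\{(\delta-\delta^-)\cdot\Sigma^-x\zeta\}\to0 .$$
Applying this with $n+1$ observations gives the third claim.

Finally, $\mathrm{Cov}(\delta^J\mid D)\preceq\Sigma$ has rank at most $N$. The left side of (3) is thus at most $N\,E(\|\Sigma\|_{\rm op}+2\|K\|_{\rm op}/n)$. ∎

Call a sequence of priors *thin* if the oscillation of $|\beta|^2$ on the support tends to zero. Lemmas 2, 3 and 5 concern such a sequence.

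**Lemma 2:** Uniformly in $\lambda,\gamma$, with errors tending to zero in $L_1$,
$$|m|^2=V+o(1),\qquad \frac{|Xm|^2}{n}=\frac{V}{1+\lambda V}+o(1),\qquad -\frac{Z\cdot Xm}{n\sqrt\lambda}=\frac{V}{1+\lambda V}+o(1).\tag{4}$$
Also $\ell=\log\langle\exp\{-(y-\sqrt\lambda\,x\cdot b)^2/2\}\rangle^-$ is bounded in $L_4$, and in $L_2$
$$\ell=-\frac{\zeta^2}{2(1+\lambda V)}-\frac12\log(1+\lambda V)+o(1).\tag{5}$$

*Proof.* We have $|\xi|^2-V=|b|^2-\langle|b|^2\rangle-2\delta\cdot\xi$ and $\langle(\xi\cdot\xi')^2\rangle=\operatorname{tr}\Sigma^2$. Thinness and Lemma 1 give $|\xi|^2-V\to0$ and $\xi\cdot\xi'\to0$ in probability. Since $\beta$ is itself a posterior draw, the first relation in (4) follows. From $V=\langle|b|^2\rangle-|\delta|^2$ we also get $V-V^-\to0$.

Now use the posterior without the last observation, and set $\xi=b-\delta^-$. For every real $u$,
$$E_x\big|\langle e^{iux\cdot\xi}\rangle^--e^{-u^2V^-/2}\big|^2=\langle e^{-u^2|\xi-\xi'|^2/2}\rangle^--2e^{-u^2V^-/2}\langle e^{-u^2|\xi|^2/2}\rangle^-+e^{-u^2V^-},$$
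which tends to zero in mean. By Fourier inversion, for $\psi(v)=v^ke^{-v^2/2}$ with $k=0,1,2$, we may replace $x\cdot\xi$ in $\langle\psi(\zeta-\sqrt\lambda\,x\cdot\xi)\rangle^-$ by a $N(0,V^-)$ variable. The error tends to zero in probability, uniformly in the value of $\zeta$.

As $\zeta$ is tight, this gives (5) and $K_{nn}=\lambda V/(1+\lambda V)+o(1)$ in probability. The required moments follow from $K_{nn}\le E(z^2\mid D)$ and
$$0\ge\ell\ge-\tfrac12\langle\{z+\sqrt\lambda\,x\cdot(\beta-b)\}^2\rangle^- .$$
By symmetry, $n^{-1}\operatorname{tr}K=\lambda V/(1+\lambda V)+o(1)$ in $L_1$.

Lastly, $E|\hat Z\cdot(Z-\hat Z)|\le(nE\|K\|_{\rm op})^{1/2}=o(n)$. Hence each of $|Z-\hat Z|^2$, $Z\cdot(Z-\hat Z)$ and $\operatorname{tr}K$ equals $n-|\hat Z|^2+o(n)$ in $L_1$. This gives the rest of (4). ∎

### 7.2 Stability of the posterior variance

**Lemma 3:** For $D(1,0)$, $\lim_{\varepsilon\to0}\limsup_nI_\varepsilon(V)=0$.

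*Proof.* Consider the convex function
$$\Psi(\tau)=\frac1n\log\int\exp\{-\tau Z\cdot X(\beta-b)-|X(\beta-b)|^2/2\}\,\pi(db).$$
By (4), $\Psi'(1)=-Z\cdot Xm/n=V/(1+V)+o(1)$. Also $E\Psi'(1)^2\le C$. The last observation contributes $\ell+z^2/2$ to $n\Psi(1)$, and the gradient of $n\Psi(1)$ in $Z$ is $-Xm$. So (1) gives $I_\varepsilon(\Psi(1))\le C\varepsilon/n$.

Scale $k\le2n$ standard normal variables by $\tau$, where $|\log\tau|\le n^{-1/2}$. The likelihood ratio has second moment $\{1-(\tau^2-1)^2\}^{-k/2}\le C$ for large $n$. The same holds with $1/\tau$. Thus an $L_1$ norm under either law is at most $C$ times the $L_2$ norm under the other.

Fix $\eta>0$ and $h>0$ with $1/h$ an integer. Put $\tau_j=e^{jh/\sqrt n}$ and
$$E_j=\{\tau_j[\Psi'(\tau_{j+1})-\Psi'(\tau_j)]>\eta\},\qquad0\le j<1/h .$$
The event $E_j$ is $E_0$ with $Z$ replaced by $\tau_jZ$, so $P(E_0)\le CP(E_j)^{1/2}$. By convexity,
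$$\eta\sum_jP(E_j)\le C\,E\{\Psi'(\tau_{1/h})-\Psi'(1)\}\le C .$$
Hence $P(E_0)\le C(h/\eta)^{1/2}$. Outside $E_0$, $\Psi'(1)$ is within $\eta$ of $\{\Psi(\tau_1)-\Psi(1)\}/(\tau_1-1)$.

By Chebyshev's inequality and the scaling comparison, passing to $D^\varepsilon$ changes $\Psi(1)$ or $\Psi(\tau_1)$ by more than $\eta h/\sqrt n$ with probability at most $C\sqrt\varepsilon/(\eta h)$. It therefore changes $\Psi'(1)$ by more than $4\eta$ with probability at most
$$C(h/\eta)^{1/2}+C\sqrt\varepsilon/(\eta h).$$
Let $\varepsilon$, $h$ and $\eta$ tend to zero in this order, and recall that $0\le V\le B^2$. ∎

### 7.3 A uniform bound away from transitions

**Lemma 4:** Let $a,c>0$. Let $Q(\rho,g)$ be a power series with nonnegative coefficients and $s_0=Q(1,1)<\infty$. Suppose that $c\,\partial_\rho Q=(a+Q)\,\partial_gQ$ on $[0,1)^2$. Then, on $[0,1]^2$,
$$s_0-Q(\rho,g)\le(a+c+s_0)\left\{\frac{(1-\rho)(a+s_0)+(1-g)c}{a+c}\right\}^{1/2}.$$

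*Proof.* Put $w=cg+\rho(a+Q)$ and $\Phi(v)=Q(0,v/c)$. The function $Q$ is constant along the flow of the vector field $(-c,a+Q)$. Following this flow to the axis $\rho=0$ gives
$$Q=\Phi(w)\tag{6}$$
for small $\rho,g\ge0$. So (6) is an identity of formal power series. All coefficients are nonnegative, so by Tonelli's theorem it holds on $[0,1]^2$.

Differentiating gives $\partial_gQ=\Phi'(w)(c+\rho\,\partial_gQ)$, so $\rho\Phi'(w)\le1$ on $[0,1)^2$. Hence $\Phi'(w_1)\le1$ at $w_1=a+c+s_0$.

Write $\Phi(w_1v)=\sum_kp_kv^k$. Then $\sum p_k=s_0$ and $\sum kp_k\le w_1$. Put $x=1-w/w_1\in[0,1]$ and $\Delta=s_0-Q$. Since $1-(1-x)^k\le kx(1-x)+x^2$ for all integers $k\ge0$,
$$\Delta\le w_1x(1-x)+s_0x^2=w_1x-(a+c)x^2 .$$
On the other hand, $w_1x=(1-\rho)(a+s_0)+(1-g)c+\rho\Delta$. Thus $(a+c)x^2\le(1-\rho)(a+s_0)+(1-g)c$. Together with $\Delta\le w_1x$, this proves the lemma. ∎

**Lemma 5:** Fix $\lambda$. Suppose that the Bayes risks $M_n(\gamma)$ for $D(\lambda,\gamma)$ converge pointwise to $M(\gamma)$. Let $\gamma\in(0,1]$ be a continuity point of $M$, and put $U=E(\delta\mid\beta,X,Z)$. Then, for every $\varepsilon\in(0,1)$,
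$$\limsup_n\{E|\delta-U|^2+I^{\rm r}_\varepsilon(U)\}\le C\sqrt{\varepsilon+\gamma}.$$

*Proof.* Form a second data set with the same $\beta$, indicated by a prime. Keep each observation with probability $\rho$ and otherwise replace it, and let $W'$ have correlation $g$ with $W$. Put
$$Q_n(\rho,g)=E(m\cdot m'\mid\beta),\qquad s_n=Q_n(1,1)\le4B^2 .$$
By the Hoeffding and Hermite decompositions, $Q_n$ is a power series with nonnegative coefficients. The quantity to be bounded equals $E\{s_n-Q_n(1-\varepsilon,0)\}$.

*Step 1: continuity at $(1,1)$.* For $\rho=g=\tau$, the two data sets can be generated from common data and conditionally independent extra data. The common data are the retained observations and a direct observation of strength $\tau\gamma$. Let $M^0$ be their Bayes risk. Orthogonality of conditional expectations gives $E\{s_n-Q_n(\tau,\tau)\}\le M^0-M_n(\gamma)$.

Each observation carries at most $B^2/2$ units of information. Integrate the Fact over the strengths in $[\tau\gamma-u,\tau\gamma]$, with and without the deleted observations. This gives
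$$uM^0\le uM_n(\tau\gamma-u)+(1-\tau)B^2 .$$
Taking $u=\sqrt{1-\tau}$, we obtain
$$\lim_{\tau\uparrow1}\limsup_nE\{s_n-Q_n(\tau,\tau)\}=0.\tag{7}$$

*Step 2: concentration given $\beta$.* We show that, in probability, for fixed $\rho,g<1$,
$$m\cdot m'-Q_n(\rho,g)\to0,\qquad V-s_n\to0.\tag{8}$$
The posterior density with respect to $\pi$ is proportional to $e^{H}$, where
$$H(b)=-\tfrac12|r(b)|^2-\sqrt{\gamma n}\,W\cdot(\beta-b)-\tfrac12\gamma n|\beta-b|^2,\qquad r(b)=Z+\sqrt\lambda X(\beta-b).$$
Fix $u\in(0,1)$, and let $h$ minimize $\log\langle e^{h\cdot(b-\beta)}\rangle+|h|^2/(2un)$. Let $\nu\propto e^{H+h\cdot b}\pi$, with mean $\tilde\delta$. Then $h=un(\beta-\tilde\delta)$, and this equation determines $\tilde\delta$ uniquely.

Convexity gives $(\tilde\delta-\delta)\cdot h\ge0$, and hence
$$|\delta-\tilde\delta|^2\le|\delta-\beta|^2-|\tilde\delta-\beta|^2 .$$
The equation for $\tilde\delta$ involves only $X$, $Y$ and $(\gamma+u)n\beta+\sqrt{\gamma n}\,W$. So $\tilde\delta$ is an estimator based on $D(\lambda,(\gamma+u)^2/\gamma)$, and
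$$E|\delta-\tilde\delta|^2\le M_n(\gamma)-M_n\big((\gamma+u)^2/\gamma\big).\tag{9}$$

For a posterior draw $b$, the vector $r(b)$ is marginally standard normal. Thus the event $\mathcal G=\{\langle e^{|r|^2/4}\rangle\le e^n\}$ has probability tending to one. The density of $\nu$ relative to the posterior is at most $e^{4B^2n}$, so on $\mathcal G$ Jensen's inequality gives $\int|r|^2d\nu\le Cn$.

Fix $\beta$, and take two values of $(X,Z,W)$ in $\mathcal G$ at Euclidean distance at most $L$. Index the corresponding objects by 1 and 2. Nonnegativity of the symmetrized Kullback–Leibler divergence between $\nu_1$ and $\nu_2$ gives
$$un|\tilde\delta_1-\tilde\delta_2|^2\le\int(H_1-H_2)\,d(\nu_1-\nu_2)\le C(L\sqrt n+L^2).$$

By Gaussian isoperimetry, two sets of probability at least $\eta$ are within a distance $L(\eta)$ that does not depend on the dimension. Given $\beta$ and the set of retained indices, the two triples $(X,Z,W)$ and $(X',Z',W')$ are 1-Lipschitz images of one standard Gaussian vector. Apply isoperimetry to upper and lower level sets, intersected with the events $\mathcal G$ for both data sets. It follows that the conditional variances of $(\beta-\tilde\delta)\cdot(\beta-\tilde\delta')$ and $|\beta-\tilde\delta|^2$ tend to zero in probability. Letting $u\to0$ in (9), the same holds for $m\cdot m'$ and $|m|^2$.

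If $k$ observations are retained, the conditional mean of $m\cdot m'$ is obtained from $Q_n$ by replacing $\rho^j$ with $\binom kj/\binom nj$. This ratio is at most $(k/n)^j$ and tends to $\rho^j$ in probability, uniformly in $j$. With (4), this proves (8).

*Step 3: the differential equation.* Let $F=\log\int e^Hd\pi$ and $\Gamma_n(\rho,g)=n^{-1}\mathrm{Cov}(F,F'\mid\beta)$. This too is a power series with nonnegative coefficients. Since $\nabla_WF=-\sqrt{\gamma n}\,m$,
$$\partial_g\Gamma_n=\gamma Q_n.\tag{10}$$

We have $F=F^-+\ell$. By the Hoeffding decomposition and symmetry, $\partial_\rho\Gamma_n$ is the expectation, given $\beta$, of the covariance of $\ell$ and $\ell'$ over a last observation common to both data sets. Over that observation,
$$\mathrm{Cov}(\zeta^2,\zeta'^2)=2(1+\lambda\,m^-\cdot m'^-)^2 .$$
Put $a=1/\lambda$. Lemma 1, (5) and (8) now give, in probability for fixed $\rho,g<1$,
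$$\partial_\rho\Gamma_n-\frac{(a+Q_n)^2}{2(a+s_n)^2}\to0.\tag{11}$$

Take any deterministic sequence of values of $\beta$ along which (11) holds at all rational points of $[0,1)^2$. Because their coefficients are nonnegative, $Q_n$ and $\partial_\rho\Gamma_n$ are locally bounded on the open complex bidisc. Along a subsequence they converge with all their derivatives, and $s_n\to s$. Equating mixed derivatives in (10) and (11), the limit $Q$ satisfies
$$\gamma(a+s)^2\,\partial_\rho Q=(a+Q)\,\partial_gQ,\qquad Q(1,1)\le s\le4B^2 .$$
Lemma 4 gives $Q(\tau,\tau)-Q(1-\varepsilon,0)\le C\sqrt{\varepsilon+\gamma}$ for each $\tau<1$.

By a diagonal choice, such a sequence of values of $\beta$ can be found inside any sets whose prior probabilities are bounded away from zero. Consequently
$$\{Q_n(\tau,\tau)-Q_n(1-\varepsilon,0)-C\sqrt{\varepsilon+\gamma}\}_+\to0$$
in probability. Take expectations and apply (7). ∎

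### 7.4 Proof of Theorem 1

Suppose the theorem is false. Then there is a sequence of problems, with perturbation sizes tending to zero, in which $I_\varepsilon(\delta)$ is bounded away from zero. By (1) and $E\|\Sigma X^T\|_F^2\le B^2n$, we have $I_\varepsilon(\delta)\le2B^2n\varepsilon$. So $n\to\infty$, and we write $\varepsilon_n$ for the perturbation size.

Apply (3) with $J=\lfloor N_n|\beta|^2\rfloor$, where $N_n\to\infty$ slowly. Then $\delta^J$ also has instability bounded away from zero. Conditioning the prior on a suitable value of $J$, we may assume that the priors are thin. We pass to subsequences below without further mention.

*Step 1: splitting the data.* Fix $\eta\in(0,1/2)$. By Lemma 3, choose $0<t\le\eta^4$ with $\limsup_nI_t(V)\le\eta^2$. With independent standard normal vectors $Z^{(1)},Z^{(2)}$, let
$$Y^{(1)}=\sqrt{1-t}\,X\beta+Z^{(1)},\qquad Y^{(2)}=\sqrt t\,X\beta+Z^{(2)} .$$
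We identify $Y$ with the sufficient statistic $\sqrt{1-t}\,Y^{(1)}+\sqrt t\,Y^{(2)}$. Put $D_1=(X,Y^{(1)})$ and $\bar V=E(V\mid D_1,\beta)$. Then
$$E(V-\bar V)^2=I_t^{\rm e}(V)\le\eta^2+o(1).$$

We may assume that the law of $\bar V$ converges. By Helly's theorem, we may also assume that the Bayes risks for $D(1-t,\gamma)$ converge pointwise to a function $M$. Partition $[0,B^2]$ into $N\le C/\eta$ intervals of length at most $\eta$, whose interior endpoints are not atoms of the limit law. Let $J$ now denote the index of the interval containing $\bar V$. Choose $v_j$ in interval $j$ such that
$$\gamma_j=t/(1+v_j)^2$$
is a continuity point of $M$.

Let $\delta_j$ be the posterior mean given $D_1$ and a direct observation of strength $\gamma_j$. Put $U_j=E(\delta_j\mid D_1,\beta)$ and $U=U_J$. Lemma 5 gives
$$\sum_j\{E|\delta_j-U_j|^2+I^{\rm r}_t(U_j)\}\le CN\sqrt t+o(1)\le C\eta+o(1).\tag{12}$$
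We will show that $\delta$ is close to $U$.

*Step 2: an almost tight tangent plane.* Condition on $(D_1,J)$, denote this expectation by $E_0$, and write $\gamma=\gamma_J$. Since $J$ and $U$ are functions of $(D_1,\beta)$, the noise $Z^{(2)}$ remains standard normal and independent of $\beta$. Also $U$ is now a function of $\beta$, with $|U|\le B$.

For a bounded vector function $\theta$ of $\beta$, let $i(\theta)$ be the conditional mutual information obtained by observing $\theta$ in fresh standard normal noise. Put
$$e(\theta)=E_0|\theta-E(\theta\mid D_1,J,Y^{(2)})|^2 .$$
The Fact, applied to the vector $(X\beta,\theta)$, gives
$$i(\theta)\le T(\theta):=i(\sqrt t\,X\beta)+\tfrac12\{e(\theta)-t\,e(X\beta)\}.\tag{13}$$
For $\alpha=1\pm\eta$, let $\Delta_\alpha=(T-i)(\sqrt{\alpha\gamma n}\,\beta)\ge0$. We claim that
$$E\Delta_\alpha\le tn\{C\eta^2+o(1)\}.\tag{14}$$

For $\tau\in[0,1]$, observe $\sqrt{(1-\tau)t}\,X\beta$ and $\sqrt{\tau\alpha\gamma n}\,\beta$ in standard normal noise. Let $e_\tau$ denote the resulting conditional mean squared errors, so that $e_0=e$. By the Fact,
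$$\Delta_\alpha=\frac12\int_0^1(A_0-A_\tau)\,d\tau,\qquad A_\tau=\alpha\gamma n\,e_\tau(\beta)-t\,e_\tau(X\beta).$$

On $\{J=j\}$, the data apart from $J$ have the same posterior as $D(1-\tau t,\tau\alpha\gamma_j)$. Denote its variance by $V_\tau$, so that $V_0=V$. Apply (3) and (4) for each $j$. Uniformly in $\tau$,
$$\frac{EA_\tau}{tn}=E\psi(V_\tau)+O(t)+o(1),\qquad\psi(v)=kv-\frac v{1+v},\quad k=\frac{\alpha}{(1+v_J)^2}.$$
Now
$$\psi(v)-\inf_{v'>-1}\psi(v')=\frac{\{\sqrt k(1+v)-1\}^2}{1+v}.$$
Hence $\psi(V)-\psi(V_\tau)\le C\{\eta^2+(V-v_J)^2\}$, which proves (14).

*Step 3: comparing the estimators.* Let $\delta^J=E(\beta\mid D_1,J,Y^{(2)})$ and $\kappa=E_0\{(\beta-\delta^J)\cdot U\}$. Expanding the square gives
$$E_0|\delta^J-U|^2=E_0|\beta-U|^2-e(\beta)+2\kappa.\tag{15}$$

Let $e^*$ be the conditional Bayes risk from a direct observation of strength $\gamma$. By the Fact and (13),
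$$\tfrac12\eta\gamma n\,e^*\le i(\sqrt{\gamma n}\,\beta)-i(\sqrt{(1-\eta)\gamma n}\,\beta)\le\tfrac12\eta\gamma n\,e(\beta)+\Delta_{1-\eta}.$$
Note that $\gamma\ge t/C$. Jensen's inequality, (3) and (14) therefore give
$$E|\beta-U|^2\le E|\beta-\delta_J|^2=Ee^*+o(1)\le Ee(\beta)+C\eta+o(1).\tag{16}$$

To bound $\kappa$, put $\theta_h=(\sqrt{\gamma n}\,\beta,\ \sqrt{\eta\gamma n}\,(\beta-hU))$ for $0\le h\le1$. Then $(T-i)(\theta_0)=\Delta_{1+\eta}$ and
$$T(\theta_h)-T(\theta_0)\le\eta\gamma n(-h\kappa+h^2B^2/2).$$

By the Fact, the derivative of $i(\theta_h)$ in $h$ is $-\eta\gamma n$ times the expected trace of the posterior cross-covariance of $\beta-hU$ and $U$. Observing the first component of $\theta_h$ allows us to compute $\delta_J$. So the expected posterior variance of $U$ is at most $u=E_0|U-\delta_J|^2$. By Cauchy–Schwarz,
$$i(\theta_h)-i(\theta_0)\ge-2Bh\,\eta\gamma n\sqrt u .$$
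Combining the last two displays with $i(\theta_h)\le T(\theta_h)$ yields
$$\kappa\le2B\sqrt u+\frac{hB^2}2+\frac{\Delta_{1+\eta}}{h\eta\gamma n}.$$
Take $h=\sqrt\eta$. By (12) and (14), $E\kappa\le C\sqrt\eta+o(1)$. With (15), (16) and (3), we conclude that
$$E|\delta-U|^2\le C\sqrt\eta+o(1).\tag{17}$$

*Step 4: stability.* The vector $U$ does not depend on $Z^{(2)}$. So, once $\varepsilon_n\le t$,
$$I^{\rm e}_{\varepsilon_n}(\delta)\le I^{\rm e}_t(\delta)=E|\delta-E(\delta\mid D_1,\beta)|^2\le E|\delta-U|^2 .$$

Next apply the replacement step to the rows of $(X,Z^{(1)},Z^{(2)})$. Conditional expectation over $Z^{(2)}$ does not increase $I^{\rm r}$, so Lemma 3 gives $I^{\rm r}_{\varepsilon_n}(\bar V)\to0$. By the choice of the endpoints, $J$ is unchanged with probability tending to one. Thus (12) gives $I^{\rm r}_{\varepsilon_n}(U)\le C\eta+o(1)$. By (1) and (17),
$$I_{\varepsilon_n}(\delta)\le3E|\delta-U|^2+2I^{\rm r}_{\varepsilon_n}(U)\le C\sqrt\eta+o(1).$$
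For small enough $\eta$ this contradicts the choice of the sequence, and Theorem 1 is proved. ∎

### 7.5 Proof of Theorem 2

We keep $\sigma=1$. Let $c(f)$ be the right side of (2), and let $\mathcal F_0\subset\mathcal F$ be a finite set on which $\hat f$ has finite risk.

For a prior $\pi$ on $\mathcal F_0$, orthogonality and the seminorm property give
$$\int\{R(f,\hat f)-R(f,\hat f_\pi)\}\,d\pi=E\|\hat f-\hat f_\pi\|^2\ge I_\varepsilon(\hat f-\hat f_\pi)\ge(1-a)I_\varepsilon(\hat f)-\omega_B(\varepsilon)/a .$$
Thus $L(\pi)=\int\{R(f,\hat f_\pi)-c(f)\}\,d\pi\le0$.

The likelihood is positive and continuous on the compact set $\mathcal F$. So for each $f$, $R(f,\hat f_\pi)$ is weakly continuous in $\pi$, by dominated convergence.

Let $\pi$ maximize $L$ among priors on $\mathcal F_0$. For $f\in\mathcal F_0$, let $\pi_u$ be the mixture of $\pi$ and the point mass at $f$ with weights $1-u$ and $u$. Since $\hat f_\pi$ minimizes the $\pi$-average risk,
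$$L(\pi)\ge L(\pi_u)\ge(1-u)L(\pi)+u\{R(f,\hat f_{\pi_u})-c(f)\}.$$
Hence $R(f,\hat f_{\pi_u})-c(f)\le L(\pi)\le0$. Letting $u\to0$ gives $R(f,\hat f_\pi)\le c(f)$ on $\mathcal F_0$.

The closed sets $\{\pi:R(f,\hat f_\pi)\le c(f)\}$ therefore have the finite intersection property. The priors on $\mathcal F$ form a weakly compact space, so one prior belongs to all of these sets. This proves Theorem 2. ∎
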